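# Which Memory States Are Worth Having? Plateaus in the Value of Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker uses a possibly stochastic finite automaton to track a hidden, persistent two-state Markov chain with no absorbing state. Call a memory size $K$ *useful* if the best $K$-state automaton strictly outperforms all smaller ones. We ask which sets of sizes can be the useful ones. If countably many signals are allowed, every nonempty subset of $\{2,3,\dots\}$ occurs for suitable signals, prior and payoffs. Finite sets occur robustly, with finitely many signals. With two sufficiently informative signals and a suitable prior and payoffs, a large $K$ is useful exactly when $K-1$ is a Fibonacci number. The same holds for the continued-fraction denominators of almost every irrational. Finitely many signals nevertheless cannot produce every set: a useful size $K$ that ends an exponentially long plateau must be followed by another no larger than $4K$. The exponential scale is sharp.

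## 1 Introduction

Chatterjee, Guryev and Hu (2022), henceforth CGH, find a "less-is-more" effect in a model of learning about a changing state. For any given $K$, there are environments in which a two-state automaton falls short of the Bayesian payoff, and yet no automaton with $K$ states improves on it. The value of memory thus has a plateau.

This paper asks what the rest of the value curve can look like. A plateau might be a set-up cost, paid once on abandoning a simple heuristic, after which every state helps. Or plateaus might recur, in which case one would like to know what governs their positions. The answer matters for the demand for memory, since a decision-maker who pays for states never buys a size that does no better than a smaller one. We call the remaining sizes above one *useful*.

We obtain three results. All concern a persistent two-state world in which neither state is absorbing, and all allow automata to randomize.

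First, the model itself places no restriction on the useful sizes. Fix the persistence of the world and the expected horizon, and take any nonempty $S\subseteq\{2,3,\dots\}$. There are signals, a prior and payoffs for which the useful sizes are exactly $S$, and each is demanded at some price (Theorem 3.1). For example, the $K$th memory state can have positive value precisely when $K$ is prime. Infinite sets use countably many signals. A finite set uses $|S|+3$ signals and survives small changes in all parameters.

Second, plateaus can recur forever with only two signals. Suppose neither signal is fully revealing, but the two lead to disjoint ranges of posteriors that exclude the prior. For almost every irrational number there are payoffs under which a large $K$ is useful if and only if $K-1$ is one of its continued-fraction denominators (Theorem 4.1). The memory constraint binds at every size, and we identify an optimal automaton for all large $K$.

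Third, a finite signal set does impose a restriction. For each such information structure there is a constant $C$ with the following property: if $s<s'$ are consecutive useful sizes and $s'\ge C^s$, then some size in $(s',4s']$ is useful (Theorem 4.2). Hence the first result needs infinitely many signals. The second result shows that the exponential bound cannot be lowered, except in its base.

### Related literature

Optimal learning by automata goes back to Hellman and Cover (1970) and, in economics, to Wilson (2014). The closest results to ours are those of Monte and Said (2014), who show that the marginal value of a memory state need not be positive in a changing world, and of CGH. Theorems 3.1, 4.1 and A.1 of CGH each produce one long plateau, by perturbing an environment in which a given automaton attains the Bayesian payoff. The admissible perturbation depends on $K$, and the end of the plateau is not located. We hold the environment fixed and locate both ends of infinitely many plateaus. We know of no earlier restriction on how successive plateaus are spaced.

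Lusena et al. (1999) study how the performance of finite-memory policies varies with memory, and Kutay, Eryilmaz and Shroff (2026) bound the loss from a given memory budget. Lathouwers and Bechhoefer (2017) determine when a Bayesian filter departs from the latest signal. Our question requires exact comparisons between adjacent sizes.

Several of our tools are borrowed. Lemma 2.1 is a version of the multiself characterization of Piccione and Rubinstein (1997), Wilson (2014) and CGH, which we prove in order to cover ties and countably many signals. The Cantor-set structure of posteriors goes back to Blackwell (1957), and exact finite implementation to Sondik (1978). Proposition 2.1 adapts Siegmund's (1976) duality for monotone chains. Theorem 4.1 uses the Sturmian words of Morse and Hedlund (1940), which appear in other control problems in Hajek (1985) and Dance and Silander (2019). Theorem 4.2 uses the counting argument of Nerode (1958), a standard rank argument (Paz, 1971), and the observation of Hellman and Cover (1971) that randomization can save states.

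## 2 Framework

We use the model of CGH, except that the signal set $X$ may be countably infinite. The state of the world $\theta\in\{H,L\}$ has transition matrix

$$\Pi=\begin{pmatrix}\Delta^H&1-\Delta^H\\1-\Delta^L&\Delta^L\end{pmatrix},\qquad \Delta^H,\Delta^L\in(0,1),\quad \Delta^H+\Delta^L>1. \tag{1}$$

Assumption (1) is maintained throughout. The prior on $H$ is $p_0\in(0,1)$. In each period the decision-maker (DM) must take a terminal action with probability $\eta\in(0,1)$. Otherwise the world moves, and she observes signal $x$ with probability $\mu_x^\theta$. Every signal is possible in some state, and it is *revealing* if it is impossible in the other. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero otherwise. We normalize $u^H+u^L=1$, so payoffs are summarized by the indifference belief $p^*=u^L$.

Let $A_x=(1-\eta)\Pi\,\mathrm{diag}(\mu_x^H,\mu_x^L)$. The *belief* of a nonzero nonnegative row vector is the share of its first entry. Bayes' rule sends $p$ to the belief $\gamma_x(p)$ of $(p,1-p)A_x$. The map $\gamma_x$ is constant if $x$ is revealing and strictly increasing otherwise.

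Histories are written **latest signal first**. For $y=x_t\cdots x_1$, put

$$A_y=A_{x_1}\cdots A_{x_t},\qquad \gamma_y=\gamma_{x_t}\circ\cdots\circ\gamma_{x_1},\qquad p(y)=\gamma_y(p_0).$$

Let $\pi(y)$ be the probability that the decision is taken at $y$, and let $G(y)=\pi(y)[p(y)-p^*]$. For a finite word of signals $v$, define $g_v=A_v(1-p^*,-p^*)^\top$. Then $G(vy)=\eta(p_0,1-p_0)A_yg_v$, and so, in the maximum norm,

$$\sum_y|G(vy)|\le\|g_v\|,\qquad \|g_{vx}\|\le(1-\eta)\max_\theta\mu_x^\theta\,\|g_v\|. \tag{2}$$

If $v$ contains no revealing signal and $\gamma_v(\tau)=p^*$, then $g_v=\kappa(1-\tau,-\tau)^\top$ for some $\kappa>0$. In that case

$$G(vy)=\kappa\,\pi(y)[p(y)-\tau],\qquad \kappa/2\le\|g_v\|\le\kappa. \tag{3}$$

### Automata and lexicographic rules

An automaton $M$ consists of finitely many memory states, an initial state $q^o$, transition probabilities $\sigma(q,x)(q')$ and an action $d(q)$ for each state. Let $\varphi_M(y)$ be its probability of choosing $a^H$ at $y$. Up to a constant, its payoff is

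$$V(M)=\sum_yG(y)\varphi_M(y).$$

Let $W_K$ be the highest payoff with at most $K$ states. It is attained, since $V$ is continuous in $\sigma$ in the product topology. Let $W_\infty$ be the Bayesian payoff. A size $K\ge2$ is **useful** if $W_K>W_{K-1}$.

An automaton is *reduced* if, for some $K$, it has the fewest states among those in which $W_K$ is attained. Let $p(q)$ be the probability of $H$ conditional on deciding in $q$. An *arrival* is either the start, with posterior $p_0$, or a pair $(q,x)$, with posterior $\gamma_x(p(q))$.

**Lemma 2.1.** *In a reduced automaton:*

1. *All states are reachable. Distinct states have distinct beliefs and distinct vectors of continuation payoffs. Each action $d(q)$ is optimal at $p(q)$.*
2. *If one arrival can lead to $q$, and an arrival with a strictly higher posterior can lead to $q'$, then $p(q)\le p(q')$.*
3. *Each revealing signal leads surely to one state, regardless of the current state.*

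Call the environment **separated** if there is a closed interval $J\ni p_0$, mapped into itself by every $\gamma_x$, such that the sets $I_x=\gamma_x(J)$ and $I_*=\{p_0\}$ are pairwise disjoint. Their positions order the *letters* $X\cup\{*\}$. When $X$ is infinite, we also require this to be a well-order. For example, the symmetric model of CGH, with $\Delta^H=\Delta^L=\nu$ and $\mu_h^H=\mu_\ell^L=\mu$, is separated when $\mu>\nu$ and $p_0=1/2$.

Add a marker $\bot$ below all letters and a marker $\top$ above them. Extend each history by infinitely many $*$'s, and extend each word ending in a marker by repeating the marker. Order infinite words lexicographically. The *rule* $z$ chooses $a^H$ exactly when $y>z$. In the spirit of Gigerenzer and Todd (1999), it consults signals from the latest backward and stops at the first that differs from the benchmark $z$. Let $\Lambda(z)$ be its loss relative to $W_\infty$.

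We say that $\omega$ *codes* $p^*$ in either of two cases:

- $\omega$ is an infinite word of non-revealing signals, and $p^*\in\gamma_v(J)$ for every prefix $v$ of $\omega$. Such a $p^*$ exists for each $\omega$, because these compact intervals are nested.
- $\omega=vx\top$, where $vx$ consists of non-revealing signals, and $p^*=\gamma_v(\tau)$ for some $\tau$ strictly between $I_x$ and the next letter's set.

By considering the first position at which $y$ and $\omega$ differ, we see that $p(y)>p^*$ if $y>\omega$ and $p(y)<p^*$ if $y<\omega$. Thus $\omega$ is the Bayesian rule, and $\Lambda(z)$ is the sum of $|G(y)|$ over histories where the rules $z$ and $\omega$ disagree. In particular, $\Lambda$ weakly increases as $z$ moves away from $\omega$ in either direction.

An *$m$-state generator* is a Markov chain with a fixed initial state, at most $m$ ordinary states labelled by letters, and two further absorbing states labelled $\bot$ and $\top$. Its *output* $Z$ is the sequence of labels visited.

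**Proposition 2.1.** *Suppose the environment is separated.*

1. *For every reduced automaton $M$ with at most $K$ states, there is a $(K-1)$-state generator with $\varphi_M(y)=\mathbb P(y>Z)$ for all $y$. Hence $M$ has loss $\mathbb E\Lambda(Z)$.*
2. *If a deterministic $m$-state generator has output $z$, then a deterministic automaton with at most $m+1$ states implements the rule $z$.*

The memory problem is therefore one of approximating the word $\omega$ by the output of a small generator. The next lemma controls what randomization can contribute. Write $v^{a,b}$ for the word $v$ with positions $a+1,\dots,b$ deleted.

**Lemma 2.2.** *Let $Z$ be the output of an $m$-state generator. If the first $m+1$ symbols of a finite word $v$ are letters, then*

$$\mathbb P(Z\text{ begins with }v)\le\sum_{0\le a<b\le m}\mathbb P(Z\text{ begins with }v^{a,b}).$$

The sum has at most $m^2$ terms. In words, a generator that sometimes makes a good move late must sometimes make the same move too early.

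## 3 Arbitrary plateaus

**Theorem 3.1.** *Fix $\Pi$ satisfying (1), $\eta\in(0,1)$ and a nonempty set $S\subseteq\{2,3,\dots\}$. There are a signal structure with at most countably many signals, a prior and payoffs such that:*

1. *The set of useful sizes is $S$, and for every $K$ a deterministic automaton attains $W_K$.*
2. *Each $s\in S$ is the unique maximizer of $W_K-cK$ for an open interval of costs $c>0$.*

*If $S$ is finite, $|S|+3$ signals suffice, and part 1 holds on an open set of parameters with that many signals.*

A size outside $S\cup\{1\}$ is never bought at a positive price. The theorem thus prescribes exactly which sizes above one are ever demanded. It applies however slowly the world changes and however long the expected horizon. It is a statement about signs: the gains at the useful sizes may be very small.

The construction has two common signals and a ladder of rare ones. The Bayesian benchmark consists of a run of the first rare signal, then a run of the second, and so on. The gaps of $S$ determine the run lengths. A constrained DM counts as many complete runs as she can afford and treats the next as endless. States that count only part of a run are worthless to her. She could end the run at random, but by Lemma 2.2 she would then sometimes end it early, and an early mistake affects much more likely histories than a late correction.

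One common signal is revealing. For finite $S$, openness allows it to be replaced by a non-revealing one.

## 4 Plateaus with finitely many signals

We next fix a two-signal information structure and vary only the payoffs. Let $\beta=(1-\eta)\max_{x,\theta}\mu_x^\theta<1$.

**Theorem 4.1.** *Consider a separated environment with two non-revealing signals. Let $\rho\in(0,1)$ be irrational, with continued-fraction denominators $Q_j$, and suppose that*

$$Q_{j+1}\le\beta^{-Q_{j-1}/8}\quad\text{for all large }j. \tag{4}$$

*There is a $p^*$ such that a sufficiently large $K$ is useful if and only if $K-1\in\{Q_j\}$. For large $j$ and $Q_j<K\le Q_{j+1}$, a deterministic automaton with $Q_j+1$ states attains $W_K$.*

The denominators always grow at least exponentially in $j$, and for almost every $\rho$ they grow at most exponentially (Khinchin, 1964). So (4) holds almost everywhere. It also holds for $\rho=(\sqrt5-1)/2$, which gives the Fibonacci numbers. In that case there are only $O(\log K)$ useful sizes up to $K$, although no finite memory attains the Bayesian payoff.

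The belief $p^*$ is specially chosen: its code spreads $h$-signals as evenly as possible with frequency $\rho$. The optimal automaton uses the periodic benchmark whose frequency is the last convergent of $\rho$ it can afford.

Condition (4) allows very long plateaus, but not arbitrarily long ones. Some such limit is unavoidable, whether or not the environment is separated.

**Theorem 4.2.** *Suppose $X$ is finite. There is a constant $C$, depending only on $\Pi$, $\eta$ and the signal probabilities, with the following property. If $s<s'$ are consecutive useful sizes and $s'\ge C^s$, then some size in $(s',4s']$ is useful.*

The proof has three steps. If no size in $(s',4s']$ is useful, the optimal $s'$-state automaton is correct on all moderately long histories. This forces it to be almost as large as the automaton obtained by attaching to the $s$-state optimum a counter for its shortest mistake. But an exponentially long counter can be shortened by randomization while remaining profitable. The plateau would then have ended before $s'$.

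**Corollary 4.1.**

1. *The set given by $s_1=2$ and $s_{i+1}=2^{s_i^2}$ is the set of useful sizes in some environment with countably many signals, but in no environment satisfying (1) with finitely many.*
2. *In every environment covered by Theorem 4.1, there are payoffs with infinitely many triples of consecutive useful sizes $s<s'<s''$ such that $s'\ge\beta^{-s/17}$ and $s''>4s'$.*

## 5 Conclusion

The less-is-more effect is not confined to the simplest heuristics. With a countable signal set it can occur at any prescribed collection of memory sizes, and with two signals it can recur indefinitely. With finitely many signals, however, randomization prevents an exponentially long plateau from being followed immediately by another long one. We have not characterized all the infinite sets that finitely many signals can produce. In particular, we do not know whether the primes are among them.

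## References

[1] Blackwell, D. (1957). "The entropy of functions of finite-state Markov chains," *Transactions of the First Prague Conference on Information Theory*, 13-20.

[2] Chatterjee, K., K. Guryev and T.-W. Hu (2022). "Bounded memory in a changing world: Biases in behaviour and belief," *Journal of Economic Theory*, 206.

[3] Dance, C. R., and T. Silander (2019). "Optimal policies for observing time series and related restless bandit problems," *Journal of Machine Learning Research*, 20.

[4] Gigerenzer, G., and P. M. Todd (1999). *Simple Heuristics That Make Us Smart*, Oxford University Press.

[5] Hajek, B. (1985). "Extremal splittings of point processes," *Mathematics of Operations Research*, 10, 543-556.

[6] Hellman, M. E., and T. M. Cover (1970). "Learning with finite memory," *Annals of Mathematical Statistics*, 41, 765-782.

[7] Hellman, M. E., and T. M. Cover (1971). "On memory saved by randomization," *Annals of Mathematical Statistics*, 42, 1075-1078.

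[8] Khinchin, A. Ya. (1964). *Continued Fractions*, University of Chicago Press.

[9] Kutay, E., A. Eryilmaz and N. Shroff (2026). "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414.

[10] Lathouwers, E., and J. Bechhoefer (2017). "When memory pays: Discord in hidden Markov models," arXiv:1704.08719.

[11] Lusena, C., T. Li, S. Sittinger, C. Wells and J. Goldsmith (1999). "My brain is full: When more memory helps," *Proceedings of UAI*; arXiv:1301.6715.

[12] Monte, D., and M. Said (2014). "The value of (bounded) memory in a changing world," *Economic Theory*, 56, 59-82.

[13] Morse, M., and G. A. Hedlund (1940). "Symbolic dynamics II. Sturmian trajectories," *American Journal of Mathematics*, 62, 1-42.

[14] Nerode, A. (1958). "Linear automaton transformations," *Proceedings of the AMS*, 9, 541-544.

[15] Paz, A. (1971). *Introduction to Probabilistic Automata*, Academic Press.

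[16] Piccione, M., and A. Rubinstein (1997). "On the interpretation of decision problems with imperfect recall," *Games and Economic Behavior*, 20, 3-24.

[17] Siegmund, D. (1976). "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes," *Annals of Probability*, 4, 914-924.

[18] Sondik, E. J. (1978). "The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs," *Operations Research*, 26, 282-304.

[19] Wilson, A. (2014). "Bounded memory and biases in information processing," *Econometrica*, 82, 2257-2294.

## 6 Appendix: Proofs

For an infinite word $z$, we write $z[t]$ for its first $t$ symbols.

### Proof of Lemma 2.1

Let the row vector $f_q$ give the joint probabilities of deciding in $q$ and of each state of the world. Let $V_q$ be the column vector of continuation payoffs, and $u_q$ the payoff vector of $d(q)$. The vectors $f_q$ and $V_q$ are the unique solutions of

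$$f_q=\eta(p_0,1-p_0)\mathbf 1_{q=q^o}+\sum_{q',x}\sigma(q',x)(q)f_{q'}A_x,\qquad V_q=\eta u_q+\sum_{x,q'}\sigma(q,x)(q')A_xV_{q'}.$$

Unreachable states could be removed, and a suboptimal action could be replaced.

Suppose $V_q\le V_{q'}$ componentwise for some $q\ne q'$. Redirect every entry into $q$, including the start, to $q'$. The recursion for $V$ is a monotone contraction, so no payoff falls, and $q$ can be removed. Hence the vectors $V_q$ are pairwise incomparable.

Suppose $p(q)=p(q')$, so that $f_q=\lambda F$ and $f_{q'}=(1-\lambda)F$. Merge the two states, averaging their transitions with weights $\lambda$ and $1-\lambda$. The vector $F$ and the other $f$'s solve the new equations, so the payoff is preserved with fewer states. This contradiction completes part 1.

Call $q$ *best at* $p$ if it maximizes $(p,1-p)V_q$. The initial state is best at $p_0$. The derivative of the payoff with respect to $\sigma(q,x)(q')$ is $f_qA_xV_{q'}/\eta$, so every arrival leads only to states that are best at its posterior. Therefore

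$$f_qV_q=\eta f_qu_q+\sum_x\max_{q''}f_qA_xV_{q''}\ge f_qV_{q'}\quad\text{for all }q',$$

and $q$ is best at $p(q)$.

The slopes $V_q^H-V_q^L$ are distinct, by incomparability. A state that is best at a higher belief has a weakly higher slope. Thus beliefs and slopes order the states in the same way, which gives part 2. Incomparability also makes the best state unique at $p=0$ and at $p=1$, which gives part 3. □

### Proof of Proposition 2.1

**(1)** Number the states $1,\dots,k$ by increasing belief. Assign the letter $x$ to the arrival $(q,x)$ and the letter $*$ to the start. For $1\le i<k$, let $x_i$ be the least letter having an arrival that can lead to a state above $i$.

Arrivals with lower letters never lead above $i$. By separation and Lemma 2.1, arrivals with higher letters always do. If $x_i$ is a signal, the probability that $(q,x_i)$ leads above $i$ is nondecreasing in $q$, by parts 2 and 3 of the lemma. It can therefore be written $\sum_{j<q}\lambda_i(j)$ for a distribution $\lambda_i$ on $\{0,\dots,k\}$. If $x_i=*$, put $\lambda_i(0)=1$.

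Form a generator in which $i$ has label $x_i$ and transition law $\lambda_i$, with $0=\bot$ and $k=\top$. Let $Z^i$ be its output from $i$. We claim that

$$\mathbb P(M\text{ is above }i\text{ after }y)=\mathbb P(y>Z^i).$$

This is immediate for $i\in\{0,k\}$. It also holds when $y$ is empty or begins with a letter other than $x_i$. If $y=x_iy'$, each side is the $\lambda_i$-average of the corresponding quantities for $y'$, so the claim follows by induction on length.

Finally, $M$ chooses $a^H$ exactly in the states above some $i\in\{0,\dots,k\}$. Start the generator there.

**(2)** Let $z^1,\dots,z^m$ be the outputs from the ordinary states. After $y$, remember the set $\{i:y>z^i\}$. These sets are nested, so there are at most $m+1$ of them. The set for $y$ determines the action and, together with $x$, the set for $xy$. □

### Proof of Lemma 2.2

Let $i_t$ be the state that produces symbol $t+1$. If $Z$ begins with $v$, then $i_0,\dots,i_m$ are ordinary states, so $i_a=i_b$ for some $a<b\le m$. By the Markov property, the probability of producing $v$ with $i_a=i_b=i$ is a product of three probabilities: those of the initial segment, the loop at $i$, and the remainder. Drop the middle factor, and sum over $i$, $a$ and $b$. □

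### Proof of Theorem 3.1

**Construction.** Write $S=\{s_1<s_2<\cdots\}$, $k=|S|\le\infty$ and $s_0=1$. For $i\ge1$ put $n_i=s_i-2$ and $N_i=n_i^2+1$. Let $n_0=0$ and $\delta=(1-\eta)(1-\Delta^L)/2$.

The signals are $\ell$, $h$, $r_0$, and one signal $r_i$ for each $s_i\in S$. Signal $h$ reveals $H$. Take $J=[0,1]$. For any other signal, with likelihood ratio $\xi_x=\mu_x^H/\mu_x^L$, the set $I_x$ consists of the beliefs with odds in

$$\big[\xi_x(1-\Delta^L)/\Delta^L,\ \xi_x\Delta^H/(1-\Delta^H)\big].$$

We can thus choose the likelihood ratios and the prior so that the sets are disjoint and

$$r_0<*<\ell<r_1<r_2<\cdots<h,\qquad \xi_\ell\le\frac14,\qquad \max I_{r_1}<\frac{\delta}{4(N_1+1)}.$$

Let $w_0$ be empty. For $0\le i<k$, put

$$w_{i+1}=w_i\,r_i^{\,n_{i+1}-n_i},\qquad \alpha_i=w_i\,r_i^\infty.$$

If $k=\infty$, let $\omega=\lim w_i$ and choose a $p^*$ that it codes. If $k<\infty$, let $\omega=\alpha_k=w_kr_k\top$ and $p^*=\gamma_{w_k}(\tau_k)$, with $\tau_k$ slightly above $I_{r_k}$. For $1\le i<k$, define $\tau_i\in I_{r_i}$ by $\gamma_{w_i}(\tau_i)=p^*$. In both cases every $\tau_i<1$, and $\tau_1<\delta/[4(N_1+1)]$.

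These choices involve the signals only through their likelihood ratios. Now set $\mu_{r_i}^H+\mu_{r_i}^L=\varepsilon_i>0$, with $\sum_i\varepsilon_i\le1/4$. Assign the remaining probability in state $L$ to $\ell$, put $\mu_\ell^H=\xi_\ell\mu_\ell^L$, and assign the remaining probability in state $H$ to $h$. Then $\mu_h^H\ge1/2$, so histories beginning with $h$ have total probability at least $\delta$. Below we impose finitely many further upper bounds on each $\varepsilon_i$.

**Losses.** Fix $0\le i<k$. Write $\alpha=\alpha_i$, and write $w,n,N,\tau$ for the quantities with index $i+1$. Then $\alpha[n]=w$ and $\alpha<\omega<w\top$. Let $\kappa=\kappa_{i+1}$ be the constant in (3) for $w$.

The rule $w\top$ is wrong on every history beginning with $wh$, so

$$\Lambda(w\top)\ge\kappa\delta(1-\tau).$$

For $t\ge n$, let $U_t$ be the part of $\Lambda(\alpha)$ due to histories beginning with $\alpha[t]$. By (3),

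$$U_{n+j}\le\kappa\varepsilon_i^{\,j},\qquad U_n=\Lambda(\alpha)\le\kappa e_i,$$

where $e_0=\tau_1$ and $e_i=\varepsilon_i+\varepsilon_{i+1}$ for $i\ge1$. To see the second bound, note that every mistake of $\alpha$ is at a history $wy$ with $p(y)<\tau$. When $i\ge1$, such a $y$ begins with $r_i$ or $r_{i+1}$.

Choose the $\varepsilon$'s so small that

$$\delta(1-\tau)>(N+1)e_i+N\sum_{j\ge1}(N\varepsilon_i)^j.$$

For $i=0$ this is possible by the bound on $\tau_1$. We obtain

$$\Lambda(w\top)>\Lambda(\alpha)+\sum_{t\ge n}N^{t-n+1}U_t. \tag{5}$$

**No $n$-state generator improves on $\alpha$.** Let $B=\{Z\ge w\top\}$. For $t\ge n$, let $E_t$ be the event that $\alpha<Z<w\top$ and $Z$ agrees with $\alpha$ on exactly $t$ initial symbols. These events partition $\{Z>\alpha\}$.

On $E_t$, the output begins with $\alpha[t]x$ for some $x>r_i$, and $x\ne\top$ if $t=n$. Lemma 2.2 therefore applies. The letters of $\alpha$ are nondecreasing. Hence any output beginning with $(\alpha[t]x)^{a,b}$ exceeds $\alpha$ and agrees with it on fewer than $t$ initial symbols. For fixed $(a,b)$, different values of $x$ give disjoint events. Summing over $x$,

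$$\mathbb P(E_t)\le n^2\Big[\mathbb P(B)+\sum_{n\le t'<t}\mathbb P(E_{t'})\Big].$$

By induction, $\mathbb P(E_t)\le N^{t-n+1}\mathbb P(B)$.

The loss $\Lambda(Z)$ is at least $\Lambda(\alpha)$ when $Z\le\alpha$, at least $\Lambda(w\top)$ on $B$, and at least $\Lambda(\alpha)-U_t$ on $E_t$. So (5) gives $\mathbb E\Lambda(Z)\ge\Lambda(\alpha)$.

**The value of memory.** Put $\Lambda_i=\Lambda(\alpha_i)$. The rule $\alpha_0$ always chooses $a^H$ and needs one state. For $i\ge1$, the word $\alpha_i$ has a deterministic generator with $n_i+1=s_i-1$ states. If $k<\infty$, then $\Lambda_k=0$, and we put $s_{k+1}=\infty$. Proposition 2.1 now yields

$$W_K=W_\infty-\Lambda_i\qquad\text{for }s_i\le K<s_{i+1},$$

and this value is attained deterministically.

For $i\ge1$, the history $w_ir_i$ lies strictly between $\alpha_{i-1}$ and $\omega$. By (3), $\Lambda_{i-1}\ge d_i\kappa_i\varepsilon_i$ for some $d_i>0$ independent of the $\varepsilon$'s. For $1\le i<k$, (2) and (3) give $\kappa_{i+1}\le2\varepsilon_i\kappa_i$. Hence

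$$\Lambda_i/\Lambda_{i-1}\le2(\varepsilon_i+\varepsilon_{i+1})/d_i.$$

Choose the $\varepsilon$'s to make this ratio at most $1/(s_i+1)$. The $\Lambda_i$ then strictly decrease, which proves part 1.

The slopes $c_i=(\Lambda_{i-1}-\Lambda_i)/(s_i-s_{i-1})$ satisfy $c_i>\Lambda_i\ge c_{i+1}$, where $c_{k+1}=0$ if $k<\infty$. So $s_i$ is the unique optimal size for $c\in(c_{i+1},c_i)$. This proves part 2.

Finally, let $k<\infty$. Small changes in the parameters preserve separation, the order of the letters and the code $\omega$. They also preserve the finitely many strict inequalities (5) and $\Lambda_{i-1}>\Lambda_i$, because the series involved converge uniformly nearby. These facts suffice for the proof of part 1. □

### Proof of Theorem 4.1

Identify the lower signal $\ell$ with $0$ and the higher signal $h$ with $1$. Choose a $p^*$ coded by

$$\omega_t=\lfloor(t+1)\rho\rfloor-\lfloor t\rho\rfloor,\qquad t\ge1.$$

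Fix a large $j$. Let $P/Q$ and $P^+/Q^+$ be convergents $j$ and $j+1$, and put

$$e=Q_{j-1},\qquad m=Q^+-1,\qquad n=Q+Q^+-2,\qquad D=n-e\ge m.$$

**Step 1.** *There is a word $\alpha$ of least period $Q$ such that:*

(a) $\alpha[n]=\omega[n]$;

(b) *if $0\le a<b\le m$ and $Q\nmid b-a$, then $\alpha_{a+l}\ne\alpha_{b+l}$ for some $l\ge1$ with $b+l\le D+1$.*

Replacing $\rho$ by $1-\rho$ exchanges the two letters, so we may assume $P/Q<\rho<P^+/Q^+$. Then $P^+Q-PQ^+=1$ and $Q^+\equiv e\pmod Q$. Set

$$\alpha_t=\lfloor(t+1)P/Q\rfloor-\lfloor tP/Q\rfloor.$$

Every fraction strictly between the two convergents has denominator at least $Q+Q^+$. Thus $\lfloor t\rho\rfloor=\lfloor tP/Q\rfloor$ for $t<Q+Q^+$, which gives (a).

For (b), let $R_a\in\{0,\dots,Q-1\}$ be the residue of $(a+1)P$. Then $R_a\ne R_b$, and

$$\alpha_{a+1}+\dots+\alpha_{a+l}=\lfloor(R_a+lP)/Q\rfloor.$$

It suffices to make this sum differ from the corresponding sum for $b$.

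- If $R_a>R_b$, then $R_b\ne Q-1$, so $b+1\ne Q^+$. Take $l=Q^+-b-1\ge1$. Then $R_b+lP\equiv-1\pmod Q$, and the sums differ.
- If $R_a<R_b$, take $l=D+1-b\ge1$. Since $Q$ divides $D+2$, we have $R_b+lP\equiv0\pmod Q$, and again the sums differ.

**Step 2: late departures require early ones.** Let $Z$ be the output of an $m$-state generator, and let $T$ be the number of initial symbols on which it agrees with $\alpha$. For $t>D$, apply Lemma 2.2 to the words $\alpha[t]x$ with $x\ne\alpha_{t+1}$. If $Q\mid b-a$, the shortened word forces $T=t-(b-a)$. Otherwise it forces $T\le D$, by (b). Summing over $x$ and inducting on $t$ gives

$$\mathbb P(T=D+k)\le m^{2\lceil k/Q\rceil}\,\mathbb P(T\le D)\le\beta^{-e/4-k/2}\,\mathbb P(T\le D),\qquad k\ge1. \tag{6}$$

The last inequality uses $e\le Q$ and $m^2\le\beta^{-e/4}$, which follows from (4).

**Step 3: early departures are costly.** Put $v=\omega[D+1]=\alpha[D+1]$ and $\tau=\gamma_v^{-1}(p^*)$. Choose $r$, depending only on $\rho$, such that neither $h^r$ nor $\ell^r$ occurs in $\omega$.

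The compact intervals $\gamma_u(J)$ with $|u|=r$ are disjoint and lexicographically ordered. The point $\tau$ lies in one that is neither first nor last. So $p(h^r)-\tau$ and $\tau-p(\ell^r)$ are bounded below by a positive constant independent of $j$.

If $T\le D$, the rule $Z$ takes the same action at $vh^r$ and at $v\ell^r$. By (3), $\Lambda(Z)\ge c_0\|g_v\|$, where $c_0>0$ is independent of $j$.

**Step 4: comparison.** By (a) and (2), $\Lambda(\alpha)\le\beta^{e-1}\|g_v\|$. If $T=D+k$, the rules $Z$ and $\alpha$ differ only on histories beginning with $\alpha[D+k]$. Together these facts give

$$\Lambda(\alpha)-\Lambda(Z)\le\beta^{\max(k,e)-1}\|g_v\|.$$

Since $\max(k,e)-k/2=e/2+|k-e|/2$, summing with (6) yields

$$\mathbb E\Lambda(Z)-\Lambda(\alpha)\ge\mathbb P(T\le D)\,\|g_v\|\left[c_0-\beta^{e-1}-\frac{2\beta^{e/4-1}}{1-\sqrt\beta}\right].$$

The bracket is positive for large $j$. If $\mathbb P(T\le D)=0$, then $Z=\alpha$ almost surely, by (6). Thus $\alpha=\alpha^{(j)}$ is the unique optimal output among $(Q_{j+1}-1)$-state generators.

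This word has a deterministic $Q_j$-state generator. By Proposition 2.1,

$$W_K=W_\infty-\Lambda(\alpha^{(j)})\qquad\text{for }Q_j<K\le Q_{j+1}.$$

Uniqueness at stage $j+1$, where $\alpha^{(j)}$ is also feasible, gives $\Lambda(\alpha^{(j+1)})<\Lambda(\alpha^{(j)})$. □

### Proof of Theorem 4.2

Let $M$ and $M'$ be reduced optimal automata with $s$ and $s'$ states. Suppose that $s'\ge C^s$ and $W_{4s'}=W_{s'}$. For $C$ large, we construct an automaton with fewer than $s'$ states that beats $M$. This contradicts $W_{s'-1}=W_s$.

A *run* is a sequence of signals and memory states, from the start, that has positive probability. An automaton *errs* at a history if it takes a strictly suboptimal action there with positive probability.

We use the following rank fact. If $\lambda B_{x_1}\cdots B_{x_t}\zeta$, with $d\times d$ matrices $B_x$, vanishes on all words of length less than $d$, then it vanishes on all words. Indeed, the spans of the vectors $\lambda B_{x_1}\cdots B_{x_t}$, $t\le k$, grow strictly with $k$ until they stabilize, which they do by $k=d-1$.

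**Step 1: patching a mistake.** Suppose a run $q_0,x_1,q_1,\dots,x_t,q_t$ ends in a strictly suboptimal action. Add copies $\hat q_0,\dots,\hat q_t$, and start in $\hat q_0$. Each copy behaves like its original, with two exceptions. The transition from $\hat q_{i-1}$ to $q_i$ on signal $x_i$ is redirected to $\hat q_i$, and $\hat q_t$ takes the other action. This *patch* adds $t+1$ states and strictly raises the payoff. Consequently $M'$ does not err at any history shorter than $3s'$.

The function $[\varphi_{M'}(y)-\varphi_M(y)]G(y)$ is not identically zero, since $V(M')>V(M)$. Using Kronecker products, it has a matrix representation of dimension $2(s+s')\le3s'$. It is therefore nonzero at some history shorter than $3s'$. There $M'$ is correct, so $M$ errs.

Take a shortest erring run $q_0,x_1,\dots,x_T,q_T$ of $M$, so that $T<3s'$. Let $y_t=x_t\cdots x_1$ and $p_t=p(y_t)$. By symmetry, assume $d(q_T)=a^L$ and $p_T>p^*$. Its patch beats $M$, so

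$$s+T+1\ge s'. \tag{7}$$

Whenever $q_a=q_b$ with $a<b$, deleting that loop gives a shorter run with the same final state. Its final posterior must be at most $p^*$. Hence $p_a<p_b$, and no signal after time $b$ is revealing. Some loop ends by time $s$, so no signal after time $s$ is revealing.

**Step 2: regular times.** Two distinct states of $M$ induce different action probabilities after some word of non-revealing signals. Otherwise, by Lemma 2.1(3), they would agree after all words and have equal continuation payoffs. By the rank fact, we can fix such a word $v(q,q')=v(q',q)$ of length less than $s$.

Call $t\in\{s,\dots,T-s\}$ *regular* if $\gamma_{v(q_t,q)}(p_t)\ne p^*$ for every $q\ne q_t$. Beliefs at visits to the same state are distinct, and the maps $\gamma_{v(q,q')}$ are injective. So at most $s(s-1)$ times in this range are irregular.

Let $t$ be regular, $q\ne q_t$ and $v=v(q_t,q)$. The history $vy_t$ is shorter than $T$ and has a unique optimal action. From every state that it can occupy after $y_t$, the automaton $M$ must surely take that action after $v$. Thus it cannot occupy $q$. It follows that **the transition into a regular time has probability one**.

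**Step 3: the patch has at most $s'+4s^2$ states.** Fix a run $(q'_t)$ of $M'$ on the same signals. It ends with action $a^H$. Call a pair of regular times $a<b$ a *coincidence* if $q'_a=q'_b$.

At a coincidence, $q_a=q_b$. Otherwise, with $v=v(q_a,q_b)$, Step 2 shows that $vy_a$ and $vy_b$ have opposite strictly optimal actions, and $M'$ errs at one of them.

Deleting $(a,b]$ therefore gives runs of both automata. They end with opposite actions and neither errs, so the final posterior is exactly $p^*$. This has two consequences.

- There is no $t\in(a,b)$ with $q_t=q_a$. If there were, then $p_t>p_a$, and deleting $(t,b]$ would give a shorter erring run of $M$.
- No two coincidence intervals $(a,b]$ are disjoint. Deleting the later one gives posterior $p^*$. Deleting the earlier one as well would give a posterior below $p^*$, and $M'$ would err.

All coincidence intervals thus share a point, and each joins consecutive visits to a state of $M$. So there are at most $s$ coincidences, and at most $s'+s$ regular times. Hence $T-2s+1-s(s-1)\le s'+s$, which gives

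$$s+T+1\le s'+4s^2. \tag{8}$$

It remains to remove $5s^2$ states from the patch while keeping the belief at its last copy above $p^*$.

**Step 4: two operations on loops.** Consider a loop $q_a=q_b$ with $0<b-a\le s$, all of whose times are regular. Let $u=x_b\cdots x_{a+1}$.

To *delete* the loop, remove $\hat q_{a+1},\dots,\hat q_b$ and give $\hat q_a$ the transitions of $\hat q_b$. This saves at least one state.

To *repeat* the loop, redirect the transition into $\hat q_b$ to $\hat q_a$ with probability $1/2$. This uses no new state. By Step 2, it replaces the matrix $A_u$ by

$$\hat A=\sum_{k\ge1}2^{-k}A_u^k=A_u(2I-A_u)^{-1}.$$

Since $\det\hat A>0$, the associated belief map $\hat\gamma$ is increasing. After either operation, identifying copies with their originals still gives the process of $M$.

We need two estimates. First, for a word $v$ of non-revealing signals,

$$\gamma_v'(p)=\frac{\det A_v}{[(p,1-p)A_v\mathbf 1]^2}.$$

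If $v$ is nonempty, $A_v\mathbf 1$ is $\Pi$ times a positive vector. Thus, for $\Gamma=(\min_{\theta,\theta'}\Pi_{\theta\theta'})^{-2}$ and every such $v$, empty or not,

$$\max\gamma_v'\le\Gamma\min\gamma_v'\le\Gamma. \tag{9}$$

Second, let $\lambda\in(0,1)$ be a lower bound for $\gamma_x'$, $\gamma_x(0)$ and the row sums of $A_x$, over all non-revealing $x$. This is where the finiteness of $X$ is used. For $p\le p_a$ we claim that

$$\gamma_u(p)-p\ge\lambda(p_b-p_a).$$

The left side is a concave or convex function of $p$, equal to $p_b-p_a>0$ at $p_a$. If it is concave, the claim follows from $\gamma_u(0)\ge\lambda$. If it is convex, it is decreasing on $[0,p_a]$, because it is negative at $1$.

Now $\hat\gamma(p)$ is an average of the increasing iterates $\gamma_u^k(p)$, $k\ge1$. The weight on $k=2$ is at least $\lambda^s/4$, and $\gamma_u'\ge\lambda^s$. Hence

$$\hat\gamma(p)-\gamma_u(p)\ge\tfrac14\lambda^{2s+1}(p_b-p_a)\qquad\text{for }p\le p_a. \tag{10}$$

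**Step 5: saving a state in each block.** Put

$$\varepsilon=\lambda^{2s+1}/(4\Gamma),\qquad N=2+\lceil\Gamma^2\varepsilon^{-3}\rceil.$$

A block of $N(s+1)$ consecutive regular times contains $N$ successive loops $(a_i,b_i)$, each of length at most $s$, occupying disjoint sets of times. Hold the belief entering the block fixed. We show that one loop can be deleted, and some others repeated, without lowering the belief at the end of the block.

Let $\Phi_i$ be the original updating map from $b_i$ to the end of the block. Deleting loop $i$ alone lowers the end belief by

$$e_i=\Phi_i(p_{b_i})-\Phi_i(p_{a_i})>0.$$

By (9) and (10), repeating loop $i$ raises the end belief by at least $\varepsilon e_i$, provided its entering belief is at most $p_{a_i}$ and the later loops are unchanged.

*Case 1: $e_i\le\varepsilon\sum_{k>i}e_k$ for some $i$.* Delete loop $i$. Then repeat loops $i+1,i+2,\dots$ in order, stopping once the original end belief is reached or exceeded. Until then, the belief entering the next loop $k$ is below $p_{a_k}$, so repeating it gains at least $\varepsilon e_k$. These gains suffice.

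*Case 2: there is no such $i$.* Each tail sum of the $e_i$ then exceeds $1+\varepsilon$ times the next. Therefore

$$e_1>\varepsilon(1+\varepsilon)^{N-2}e_N\ge\Gamma^2e_N/\varepsilon.$$

Repeat loop 1. This raises the belief entering loop $N$ by some $\zeta>0$, and raises the end belief by at least $\varepsilon e_1$. By (9), $\Gamma\zeta\max\Phi_N'\ge\varepsilon e_1$. Applying (9) again,

$$\Phi_N(p_{a_N}+\zeta)-\Phi_N(p_{a_N})\ge\varepsilon e_1/\Gamma^2\ge e_N.$$

So loop $N$ can now be deleted, leaving the end belief at least at its original value.

**Step 6: conclusion.** The number $N$ grows at most exponentially in $s$. Choose $C$ so that $C^s\ge3s+6s^2N(s+1)$ for all $s\ge2$, under both labellings of $H$ and $L$. By (7), the range $\{s,\dots,T-s\}$ contains $6s^2$ disjoint blocks of length $N(s+1)$. At least $5s^2$ of them consist entirely of regular times.

Apply Step 5 to these blocks. All the belief maps are nondecreasing, so the belief at $\hat q_T$ is at least $p_T>p^*$. The resulting automaton reaches $\hat q_T$ with positive probability, and differs from $M$ only by choosing $a^H$ there. It therefore strictly beats $M$. By (8), it has at most $s'-s^2$ states, which is the desired contradiction. □

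### Proof of Corollary 4.1

**(1)** Existence follows from Theorem 3.1. For any $C$, we eventually have $s_{i+1}\ge C^{s_i}$ and $s_{i+2}>4s_{i+1}$. Theorem 4.2 therefore rules out finitely many signals.

**(2)** After a long initial segment, choose the partial quotients of $\rho$ in groups of three, so that

$$Q_j=Q_{j-1}+Q_{j-2},\qquad Q_{j+1}=aQ_j+Q_{j-1},\qquad Q_{j+2}=5Q_{j+1}+Q_j.$$

Here $a$ is the largest integer for which $Q_{j+1}\le\beta^{-Q_{j-1}/8}$. Condition (4) also holds at the other two places in each late group, because $Q_{j+2}\le6\beta^{-Q_{j-1}/8}\le\beta^{-Q_j/8}$ and $Q_{j+3}\le7Q_{j+1}$.

By Theorem 4.1, $s=Q_j+1$, $s'=Q_{j+1}+1$ and $s''=Q_{j+2}+1$ are consecutive useful sizes for all late groups, and $s''>4s'$. Finally, $Q_j\le2Q_{j-1}$ gives $s'\ge\beta^{-Q_j/16}-Q_j\ge\beta^{-s/17}$ for large $j$. □
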